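\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\NS}{NS}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}

\title{Non-Negative $L_1$-Approximating Polynomials of Optimal Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some learning algorithms need a polynomial that is close to an indicator function in $L_1$ and is also non-negative at every point. Lee, Mehrotra, and Zampetakis showed that, under the standard Gaussian, a set of Gaussian surface area $\Gamma$ has such a polynomial with error $\eps$ and degree $O(\Gamma^2\eps^{-2}\log(1/\eps))$. They obtain it by squaring an ordinary approximating polynomial.

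We prove that degree $O(\Gamma^2/\eps^2)$ suffices in every dimension, which is optimal. Our polynomial is a sum of squares, and the use of more than one square is unavoidable: the best bound for a single square, uniformly in $\Gamma$ and $\eps$, is $\Theta(\Gamma^2\eps^{-2}(\log\log(1/\eps))^2)$. The optimal bound follows from a more general one. Every non-negative integrable function can be approximated by a sum of squares of degree $O(k)$, with error at most a constant times its noise sensitivity at noise rate $1/k$.
\end{abstract}

\section{Introduction and Main Results}

The cost of agnostic learning under the Gaussian distribution is governed by the degree needed to approximate the concepts in $L_1$ \cite{KKMS08,KOS08,DKPZ21}. Other learning models place pointwise constraints on the approximating polynomial as well. Testable learning uses polynomials that sandwich the concept (see \cite{KSV26}), while smoothed learning from positive examples only needs the polynomial to be non-negative. Lee, Mehrotra, and Zampetakis \cite{LMZ26} singled out the latter requirement for study. We work with an algebraic strengthening of it.

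Throughout, $\gamma=\gamma_d$ is the standard Gaussian measure on $\R^d$. Norms $\|\cdot\|_p$, inner products and expectations of functions refer to $\gamma$, and $C,c>0$ denote absolute constants that may change from line to line.

\begin{definition}[Sum-of-Squares $L_1$-Approximation]
Let $\Sigma_k$ be the convex cone of polynomials of degree at most $k$ that are finite sums of squares of real polynomials. A \emph{sum-of-squares $\eps$-approximant} of degree $k$ for a Borel set $H\subseteq\R^d$ is a polynomial $q\in\Sigma_k$ with $\|q-\one_H\|_1\le\eps$.
\end{definition}

The \emph{Gaussian surface area} (GSA) of $H$ is $\Gamma(H)\coloneqq\liminf_{\delta\downarrow0}\gamma(H_\delta\setminus H)/\delta$, where $H_\delta$ is the $\delta$-neighborhood of $H$. Improving on \cite{KOS08}, Pesenti, Slot, and Wiedmer \cite{PSW26} showed that sets of GSA at most $\Gamma$ have $L_1$-approximating polynomials of degree $O(\Gamma^2\eps^{-2}\log(1/\eps))$. The main theorem of \cite{LMZ26} obtains the same bound for non-negative polynomials, by proving that the square of this approximant is still close to $\one_H$. Our main result removes the logarithm while keeping non-negativity.

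\begin{theorem}[Optimal Non-Negative Approximation for GSA Classes]\label{thm:main}
For every Borel set $H\subseteq\R^d$ with $\Gamma(H)\le\Gamma<\infty$ and every $\eps\in(0,1/2)$, there is a sum of squares of polynomials $q_H\colon\R^d\to\R_{\ge0}$ such that
\[
\|q_H-\one_H\|_1\le\eps
\qquad\text{and}\qquad
\deg(q_H)\le C\,\frac{\Gamma^2}{\eps^2}\,.
\]
\end{theorem}

This order is optimal, because it is needed even by polynomials of arbitrary sign. Halfspaces require degree $\Omega(1/\eps^2)$ \cite{Gan08}. Degree-$k$ polynomial threshold functions, whose GSA is $O(k)$ \cite{Kan11}, require degree $\Omega(k^2/\eps^2)$ \cite{DKPZ21}, so their non-negative approximation degree is $\Theta(k^2/\eps^2)$. With the GSA bounds of \cite{KOS08,Bal93}, Theorem~\ref{thm:main} also gives degree $O(\eps^{-2}\log m)$ for intersections of $m\ge2$ halfspaces and $O(\eps^{-2}\sqrt d)$ for convex sets.

We deduce Theorem~\ref{thm:main} from a statement about all non-negative functions. Let $X,Z\sim\gamma$ be independent. For $\rho\in[0,1]$, define the Ornstein--Uhlenbeck operator and the noise sensitivity by
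\[
T_\rho f(x)\coloneqq\E f\big(\rho x+\sqrt{1-\rho^2}\,Z\big)
\qquad\text{and}\qquad
\NS_\rho(f)\coloneqq\E\big|f(X)-f\big(\rho X+\sqrt{1-\rho^2}\,Z\big)\big|\,.
\]

\begin{theorem}[Non-Negative Approximation from Noise Sensitivity]\label{thm:ns}
For every non-negative $f\in L_1(\gamma)$ and every $\rho\in(0,1)$,
\[
\inf\big\{\|f-q\|_1 : q\in\Sigma_{C/(1-\rho)}\big\}\le C\,\NS_\rho(f)\,.
\]
\end{theorem}

One might hope to prove Theorem~\ref{thm:main} by finding a better unconstrained approximant and squaring it, as in \cite{LMZ26}. Our last result shows that no such proof exists, and determines how far squaring can go.

\begin{theorem}[The Cost of a Single Square]\label{thm:single}
Write $\mathrm{D}(\Gamma,\eps)\coloneqq\Gamma^2\eps^{-2}\,(\log\log(10/\eps))^2$.
\begin{enumerate}
\item[(a)] For $H,\Gamma,\eps$ as in Theorem~\ref{thm:main}, there is a real polynomial $p$ with $\|p^2-\one_H\|_1\le\eps$ and $\deg(p)\le C\,\mathrm{D}(\Gamma,\eps)$.
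\item[(b)] For every sufficiently small $\eps>0$ there is a halfspace $H$, with $\Gamma(H)=\Theta(\eps\sqrt{\log(1/\eps)})$, such that every real polynomial $p$ with $\|p^2-\one_H\|_1\le\eps$ has $\deg(p)\ge c\,\mathrm{D}(\Gamma(H),\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:ns}]
We use Ledoux's inequality \cite{Led94} in the form of \cite[Corollary~14]{KOS08}:
\begin{equation}\label{eq:ledoux}
\NS_\rho(\one_H)\le\sqrt\pi\,\Gamma(H)\sqrt{1-\rho}\qquad\text{for all }\rho\in[0,1]\,.
\end{equation}
If $\sqrt\pi\,\Gamma\le\eps$, then the case $\rho=0$ gives $\min\{\gamma(H),\gamma(H^c)\}\le2\gamma(H)\gamma(H^c)\le\eps$, so one of the constants $0$ and $1$ works. Otherwise, apply Theorem~\ref{thm:ns} with $1-\rho=c\,\eps^2/\Gamma^2$ for a small enough $c$.
\end{proof}

The proof of Theorem~\ref{thm:ns} takes four steps. Up to an error of order $\NS_\rho(\one_H)$, we write $\one_H$ as a sum of smooth non-negative layers at increasing depth inside $H$. The layer at depth $j$ can have mass $e^{Cj}\NS_\rho(\one_H)$, so it has to be approximated by a sum of squares with exponentially small relative error. Steps~1 and~2 provide this accuracy. Their main ingredient is a vector-valued approximate square root (Lemma~\ref{lem:root}). Step~3 controls the geometry of the layers, and Step~4 adds them up.

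\paragraph{Step 1: Measuring smoothness pointwise.}
Functions in this step take values in finite-dimensional Euclidean spaces. Let $G_tw(x)\coloneqq\E\,w(x+\sqrt t\,Z)$ be the heat semigroup, and let $\Pi_{\le m}$ be the coordinatewise orthogonal projection in $L_2(\gamma)$ onto polynomials of degree at most $m$. For smooth $a$ and $s>0$, put
\[
N_s[a](x)\coloneqq\sum_{\alpha\in\mathbb{Z}_{\ge0}^d}\frac{s^{|\alpha|}}{\alpha!}\,|\partial^\alpha a(x)|^2\,.
\]
This quantity is non-decreasing in $s$ and at least $|a(x)|^2$, and its square root satisfies the triangle inequality in $a$. Inequalities between functions are meant at every point. Parts (i) and (iii) below are standard consequences of Parseval's identity.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $w$ is bounded and measurable, then $N_t[G_tw]=G_t(|w|^2)$.
\item[(ii)] For smooth $a_1,\dots,a_M$, we have $N_s[a_1\otimes\dots\otimes a_M]\le\prod_{i}N_{Ms}[a_i]$.
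\item[(iii)] If $\E N_s[a]<\infty$, then $\|a-\Pi_{\le m}a\|_2^2\le(1+s)^{-m}\,\E N_s[a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiating the heat kernel shows that the coefficients of $z\mapsto w(x+\sqrt t\,z)$ in the orthonormal Hermite basis are $t^{|\alpha|/2}\partial^\alpha G_tw(x)/\sqrt{\alpha!}$. Apply Parseval's identity.

(ii) The multinomial coefficients in Leibniz's rule for $\partial^\alpha$ sum to $M^{|\alpha|}$. By Cauchy--Schwarz,
\[
|\partial^\alpha(a_1\otimes\dots\otimes a_M)|^2\le M^{|\alpha|}\sum_{\beta_1+\dots+\beta_M=\alpha}\frac{\alpha!}{\beta_1!\cdots\beta_M!}\prod_i|\partial^{\beta_i}a_i|^2\,.
\]
Multiply by $s^{|\alpha|}/\alpha!$ and sum over $\alpha$.

(iii) All derivatives of $a$ lie in $L_2(\gamma)$. Gaussian integration by parts therefore gives $\E|\partial^\alpha a|^2/\alpha!=\sum_{\nu\ge\alpha}\binom\nu\alpha|\hat a(\nu)|^2$, where $\hat a(\nu)$ are the Hermite coefficients. Hence $\E N_s[a]=\sum_\nu(1+s)^{|\nu|}|\hat a(\nu)|^2$, and the claim follows.
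\end{proof}

By part (ii), taking products lowers the parameter $s$ at which we control $N_s$. The next lemma restores it, at the price of applying the heat semigroup to $|a|^2$ and increasing the number of coordinates.

\begin{lemma}\label{lem:restore}
Suppose $N_s[a]\le M$. For every $t>0$ and every integer $k\ge0$ there is a smooth vector-valued function $b$ such that
\[
0\le G_t(|a|^2)-|b|^2\le M\,(1+s/t)^{-k}
\qquad\text{and}\qquad
N_{t/2}[b]\le2^k\sup|a|^2\,.
\]
\end{lemma}

\begin{proof}
Let $b\coloneqq\big(t^{|\alpha|/2}\partial^\alpha G_ta/\sqrt{\alpha!}\big)_{|\alpha|\le k}$. The vector $b(x)$ lists the Hermite coefficients of degree at most $k$ of $a_x(z)\coloneqq a(x+\sqrt t\,z)$, so
\[
G_t(|a|^2)(x)-|b(x)|^2=\|a_x-\Pi_{\le k}a_x\|_2^2\,.
\]
Since $N_{s/t}[a_x](z)=N_s[a](x+\sqrt t\,z)\le M$, the first claim follows from Lemma~\ref{lem:basic}(iii). For the second, group the terms of $N_{t/2}[b]$ by the total derivative $\partial^\nu$ applied to $G_ta$, and use $\sum_{\alpha\le\nu}\binom\nu\alpha=2^{|\nu|}$:
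\[
N_{t/2}[b]=\sum_\nu\frac{t^{|\nu|}}{\nu!}|\partial^\nu G_ta|^2\sum_{\alpha\le\nu,\ |\alpha|\le k}\binom\nu\alpha2^{|\alpha|-|\nu|}
\le2^kN_t[G_ta]=2^kG_t(|a|^2)\,.\qedhere
\]
\end{proof}

\paragraph{Step 2: An approximate square root.}
Taylor expanding $\sqrt{G_tw}$ to accuracy $\delta$ involves products of about $\log(1/\delta)$ factors, and so only controls $N_s$ for $s\approx t/\log(1/\delta)$. A vector-valued square root lets us keep $s$ proportional to $t$. We build it by alternating a correction of fixed order with smoothing, in the spirit of Nash's iteration \cite{Nas56}. We do not optimize constants.

\begin{lemma}\label{lem:root}
Let $K\coloneqq4108$. For every measurable $w\colon\R^d\to[1,3]$, every $t>0$ and every $\delta\in(0,1/2]$, there is a smooth vector-valued function $a$ such that
\[
0\le G_tw-|a|^2\le6\delta\qquad\text{and}\qquad N_{t/6}[a]\le\delta^{-K}\,.
\]
\end{lemma}

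\begin{proof}
Let $\theta_n\coloneqq2^{-13^n}$. We prove by induction on $n\ge0$ that, for every $t>0$, there are smooth functions $a$ and $r$ with
\begin{equation}\label{eq:induction}
G_tw=|a|^2+4\theta_n(1+r)\,,\qquad|r|\le\theta_n\,,\qquad N_{t/6}[a]\le\theta_n^{-316}\,.
\end{equation}
This suffices, because the first $n$ with $\theta_n\le\delta$ has $\theta_n\ge\delta^{13}$, and $13\cdot316=K$. For $n=0$, take $a=0$ and $r=G_tw/2-1$.

Assume the claim for $n$, and write $j=13^n$ and $\theta=\theta_n=2^{-j}$. Take $a$ and $r$ from \eqref{eq:induction} at time $t/3$. Then $N_{t/18}[a]\le\theta^{-316}$ and $|a|^2\le3$. Applying $G_{2t/3}$ gives
\begin{equation}\label{eq:split}
G_tw=G_{2t/3}(|a|^2)+G_{t/3}\big(\lambda(1+y)\big)+4\theta^{13}\,,
\quad\text{where}\quad
\lambda\coloneqq4\theta(1-\theta^{12})\,,\quad y\coloneqq\frac{G_{t/3}r}{1-\theta^{12}}\,.
\end{equation}
Here $0<\lambda\le2$. Since $|r|/(1-\theta^{12})\le\sqrt\theta$, we have $|y|\le\sqrt\theta$, and Lemma~\ref{lem:basic}(i) gives $N_{t/3}[y]\le1$.

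\emph{Correction.} Let $Q$ be the degree-$60$ Taylor polynomial of $\sqrt{1+y}$ at $y=0$, and put $g\coloneqq\sqrt\lambda\,Q(y)$. The absolute values of the non-constant coefficients of the full Taylor series sum to $1$. Thus $|Q(y)|\le2$ and $|\sqrt{1+y}-Q(y)|\le|y|^{61}$, which gives
\begin{equation}\label{eq:taylor}
|\lambda(1+y)-g^2|\le8\,\theta^{61/2}\le\theta^{26}\,.
\end{equation}
By Lemma~\ref{lem:basic}(ii), $N_{t/180}[y^i]\le1$ for $0\le i\le60$. The triangle inequality then yields $N_{t/180}[g]\le8$.

\emph{Smoothing.} Apply Lemma~\ref{lem:restore} to $a$ with $s=t/18$, time $2t/3$, and $k=12\cdot342\,j$. Apply it also to $g$ with $s=t/180$, time $t/3$, and $k=60\cdot29\,j$. Since $(1+1/i)^i\ge2$ for $i\ge1$, the resulting functions $b_1,b_2$ satisfy
\begin{align*}
\big|G_{2t/3}(|a|^2)-|b_1|^2\big|&\le\theta^{-316}\,\theta^{342}=\theta^{26}\,, & N_{t/3}[b_1]&\le3\,\theta^{-4104}\,,\\
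\big|G_{t/3}(g^2)-|b_2|^2\big|&\le8\,\theta^{29}\le\theta^{26}\,, & N_{t/6}[b_2]&\le8\,\theta^{-1740}\,.
\end{align*}
Let $b\coloneqq(b_1,b_2)$. Combining these bounds with \eqref{eq:split} and \eqref{eq:taylor}, we obtain
\[
\big|G_tw-|b|^2-4\theta_{n+1}\big|\le3\,\theta^{26}\le4\,\theta_{n+1}^2
\qquad\text{and}\qquad
N_{t/6}[b]\le11\,\theta^{-4104}\le\theta^{-4108}=\theta_{n+1}^{-316}\,.
\]
This is \eqref{eq:induction} for $n+1$.
\end{proof}

Lemma~\ref{lem:root} applies to functions bounded away from zero, whereas our layers have to decay. We connect the two with the cubic
\[
\psi(u)\coloneqq u^2(3-2u)\,,\qquad\text{which satisfies}\qquad\psi(u)+\psi(1-u)=1\,.
\]
On $[0,1]$, it is a square times a factor with values in $[1,3]$. It is also $2$-Lipschitz there, and it fixes $0$ and $1$.

\begin{lemma}\label{lem:layer}
Let $c_0\coloneqq1/(24(K+1))$. Let $\rho\in(0,1)$, let $w_1,w_2\colon\R^d\to[0,1]$ be measurable, and put $u=T_\rho w_1$ and $v=T_\rho w_2$. For every integer $m\ge0$ there is $q\in\Sigma_{2m}$ with
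\[
\|\psi(u)\psi(v)-q\|_1\le42\,\rho^{c_0m}\,\E[uv]\,.
\]
\end{lemma}

\begin{proof}
Let $\delta\coloneqq\rho^{c_0m}$. If $\delta>1/2$, then $q=0$ works, since $\psi(u)\psi(v)\le4uv$. Assume that $\delta\le1/2$.

With $t\coloneqq\rho^{-2}-1$, we have $T_\rho w=G_t[w(\rho\,\cdot)]$. Hence $N_t[u]\le u$ and $N_t[v]\le v$ by Lemma~\ref{lem:basic}(i). Moreover, Lemma~\ref{lem:root} provides approximate square roots $a_1$ of $3-2u$ and $a_2$ of $3-2v$. Put $F\coloneqq uv\,(a_1\otimes a_2)$. Using Lemma~\ref{lem:basic}(ii) with four factors for the last bound, we get
\[
0\le\psi(u)\psi(v)-|F|^2\le36\,\delta\,uv\,,\qquad|F|^2\le9uv\,,\qquad N_{t/24}[F]\le\delta^{-2K}uv\,.
\]
Since $1+t/24\ge(1+t)^{1/24}=\rho^{-1/12}$, Lemma~\ref{lem:basic}(iii) gives
\[
\|F-\Pi_{\le m}F\|_2^2\le\rho^{m/12}\delta^{-2K}\,\E[uv]=\delta^2\,\E[uv]\,.
\]
Take $q\coloneqq|\Pi_{\le m}F|^2\in\Sigma_{2m}$. By Cauchy--Schwarz, $\big\||F|^2-q\big\|_1\le2\|F\|_2\,\|F-\Pi_{\le m}F\|_2\le6\,\delta\,\E[uv]$. Adding the two errors proves the lemma.
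\end{proof}

\paragraph{Step 3: Neighborhoods of a regularized set.}
Fix $\rho\in(0,1)$, and write $P\coloneqq T_\rho$ and $\sigma\coloneqq\sqrt{1-\rho^2}$. The operator $P$ is self-adjoint, and $P^n=T_{\rho^n}$. For a Borel set $B$, let
\[
\cut(B)\coloneqq\langle\one_B,P\one_{B^c}\rangle=\cut(B^c)=\tfrac12\NS_\rho(\one_B)\,.
\]
Call $B$ \emph{thick} if $P\one_B(x)\ge1/4$ for every $x\in B$. The following lemma adapts the familiar procedure of repeatedly deleting low-degree vertices from a graph.

\begin{lemma}\label{lem:core}
For every Borel set $A$ there is a Borel set $B$ such that $B$ and $B^c$ are thick, $\cut(B)\le\cut(A)$, and $\gamma(A\triangle B)\le4\cut(A)$.
\end{lemma}

\begin{proof}
Let $B_0\coloneqq A$, and obtain $B_{i+1}$ from $B_i$ by deleting $S_i\coloneqq\{x\in B_i:P\one_{B_i}(x)<1/4\}$. Then
\[
\cut(B_i)-\cut(B_{i+1})=\gamma(S_i)-2\langle\one_{S_i},P\one_{B_i}\rangle+\langle\one_{S_i},P\one_{S_i}\rangle\ge\gamma(S_i)/2\,.
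\]
By dominated convergence, $B'\coloneqq\bigcap_iB_i$ is thick, $\cut(B')\le\cut(A)$, and $\gamma(A\setminus B')\le2\cut(A)$.

Now run the same procedure on $(B')^c$, and let $B\supseteq B'$ be the complement of the result. Only the thickness of $B$ remains to be checked. On $B'$ we have $P\one_B\ge P\one_{B'}\ge1/4$. A point $x\in B\setminus B'$ was deleted in the second run, so $P\one_{B^c}(x)<1/4$.
\end{proof}

For non-empty $B$ and an integer $r\ge1$, let $U_r=U_r(B)\coloneqq\{x:\dist(x,B)<r\sigma\}$, and let $U_0\coloneqq B$.

\begin{lemma}\label{lem:tubes}
There is an absolute constant $\Lambda\ge1$ such that, for every non-empty thick set $B$ and all integers $r,n\ge1$,
\[
\gamma(U_r\setminus B)\le e^{5r}\cut(B)
\qquad\text{and}\qquad
\langle\one_{U_r},P^n\one_{U_{2r}^c}\rangle\le\Lambda^ne^{-r}\cut(B)\,.
\]
\end{lemma}

\begin{proof}
For $x'\in B$, let $E_{x'}\coloneqq\{z:\rho x'+\sigma z\in B\}$. Thickness says that $\gamma(E_{x'})\ge1/4$.

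\emph{First bound.} Write $x\in U_r$ as $x=x'+r\sigma v$ with $x'\in B$ and $|v|<1$. If $Z+\rho v\in E_{x'}$, then $\rho x+\sigma Z\in B+\rho(r-1)\sigma v\subseteq U_{r-1}$. A change of measure and Cauchy--Schwarz give
\[
\Pr[Z+\rho v\in E_{x'}]\ge\gamma(E_{x'})^2e^{-|\rho v|^2}\ge e^{-4}\,.
\]
Thus $P\one_{U_{r-1}}\ge e^{-4}\one_{U_r}$, and so $P^r\one_B\ge e^{-4r}\one_{U_r}$. A union bound over the $r$ steps of the stationary Markov chain with kernel $P$ gives $\langle\one_{B^c},P^r\one_B\rangle\le r\cut(B)$. Hence $\gamma(U_r\setminus B)\le re^{4r}\cut(B)\le e^{5r}\cut(B)$.

\emph{Second bound.} We first claim that, for an absolute constant $C_1$ and every Borel set $E$ with $\gamma(E)\ge1/4$,
\begin{equation}\label{eq:iso}
\E\big[e^{6\dist(Z,E)}\one_{Z\notin E}\big]\le C_1\,\gamma(E^c)\,.
\end{equation}
We may assume $\gamma(E^c)>0$. Let $\bar\Phi$ be the standard normal tail function, and write $\gamma(E^c)=\bar\Phi(b)$, so that $b\ge-1$. The Gaussian isoperimetric inequality \cite{Bor75} states that $\Pr[\dist(Z,E)>s]\le\bar\Phi(b+s)$ for $s>0$. Also $\bar\Phi(b+s)\le e^{-bs-s^2/2}\bar\Phi(b)\le e^{s-s^2/2}\gamma(E^c)$. Integrating against $6e^{6s}\,ds$ proves \eqref{eq:iso}.

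Define $V\coloneqq e^{6\dist(\cdot,B)/\sigma}\,\one_{B^c}$ and $g\coloneqq\one_B\,P\one_{B^c}$, so that $\E g=\cut(B)$. For all $x,z\in\R^d$ and $x'\in B$,
\[
\dist(\rho x+\sigma z,B)\le|x-x'|+\sigma\dist(z,E_{x'})\,.
\]
If $x\in B$, taking $x'=x$ and using \eqref{eq:iso} gives $PV(x)\le C_1g(x)$. If $x\notin B$, taking the infimum over $x'$ gives $PV(x)\le(1+C_1)V(x)$. Thus $PV\le(1+C_1)(V+g)$, and by induction
\[
P^nV\le(1+C_1)^n\Big(V+\sum_{i=0}^{n-1}P^ig\Big)\,.
\]
We have $\one_{U_{2r}^c}\le e^{-12r}V$, and the first bound gives $\langle\one_{U_r},V\rangle\le e^{11r}\cut(B)$. Therefore
\[
\langle\one_{U_r},P^n\one_{U_{2r}^c}\rangle\le(1+C_1)^n\,e^{-12r}\,(e^{11r}+n)\cut(B)\,,
\]
and $\Lambda=2(1+C_1)$ works.
\end{proof}

\paragraph{Step 4: Adding up the layers.}
We now combine Lemmas~\ref{lem:layer}, \ref{lem:core} and~\ref{lem:tubes}.

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
It suffices to treat indicators. Indeed, a non-negative simple function can be written as $f=\sum_i\lambda_i\one_{H_i}$ with $\lambda_i>0$ and nested sets $H_i$, and then $\NS_\rho(f)=\sum_i\lambda_i\NS_\rho(\one_{H_i})$. Since $\Sigma_k$ is a convex cone, the theorem passes from indicators to such $f$. It then passes to all non-negative $f\in L_1(\gamma)$, because both sides are continuous in $L_1(\gamma)$.

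So let $f=\one_H$, $A\coloneqq H^c$ and $\eta\coloneqq\cut(A)$. If $\eta=0$, then $\gamma(H)\in\{0,1\}$ because the kernel of $P$ is positive, and a constant works. Assume $\eta>0$, and take $B$ from Lemma~\ref{lem:core}. If $B$ is empty, then $q=1$ has error at most $4\eta$. Otherwise, fix the integer $r_0\coloneqq\lceil\log(2\Lambda^3)\rceil$ and define
\[
A_\ell\coloneqq U_{r_02^\ell}(B)\qquad\text{and}\qquad u_\ell\coloneqq P^{2^\ell}\one_{A_\ell}\qquad(\ell\ge0)\,.
\]
Lemma~\ref{lem:tubes} gives
\begin{align}
\E[u_\ell(1-u_{\ell+1})]&=\langle\one_{A_\ell},P^{3\cdot2^\ell}\one_{A_{\ell+1}^c}\rangle\le(\Lambda^3e^{-r_0})^{2^\ell}\eta\le2^{-\ell}\eta\,,\label{eq:backward}\\
\E[u_{\ell+1}(1-u_\ell)]&=\gamma(A_{\ell+1}\setminus A_\ell)+\E[u_\ell(1-u_{\ell+1})]\le2e^{10r_02^\ell}\eta\,.\label{eq:forward}
\end{align}
Since $\|P\one_A-\one_A\|_1=2\eta$ and $\gamma(A_0\triangle A)\le(e^{5r_0}+4)\eta$, we also have
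\begin{equation}\label{eq:first}
\|\one_H-\psi(1-u_0)\|_1\le2\,\|\one_A-u_0\|_1\le2(e^{5r_0}+6)\,\eta\,.
\end{equation}
The sets $A_\ell$ increase to $\R^d$, so we can choose $L$ with $\E[1-u_L]=\gamma(A_L^c)\le\eta$. Using $\psi(1-u)=1-\psi(u)$ and telescoping,
\begin{equation}\label{eq:telescope}
\psi(1-u_0)=\sum_{\ell<L}\psi(u_{\ell+1})\psi(1-u_\ell)\;-\;\sum_{\ell<L}\psi(u_\ell)\psi(1-u_{\ell+1})\;+\;\psi(1-u_L)\,.
\end{equation}
As $0\le\psi(u)\le2u$ on $[0,1]$, the second sum has $L_1$-norm at most $8\eta$ by \eqref{eq:backward}, and the last term has $L_1$-norm at most $2\eta$.

It remains to approximate the first sum. Let $m\coloneqq\lceil(10r_0+1)/(c_0(1-\rho))\rceil$, so that $\rho^{c_0m}\le e^{-10r_0-1}$. Both $u_{\ell+1}$ and $1-u_\ell$ are images of $[0,1]$-valued functions under $P^{2^\ell}$. Lemma~\ref{lem:layer}, with $\rho^{2^\ell}$ in place of $\rho$, and \eqref{eq:forward} therefore give $q_\ell\in\Sigma_{2m}$ with
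\[
\|\psi(u_{\ell+1})\psi(1-u_\ell)-q_\ell\|_1\le42\,e^{-(10r_0+1)2^\ell}\cdot2e^{10r_02^\ell}\eta=84\,e^{-2^\ell}\eta\,.
\]
These errors sum to $O(\eta)$. By \eqref{eq:first} and \eqref{eq:telescope}, the polynomial $q\coloneqq\sum_{\ell<L}q_\ell\in\Sigma_{2m}$ satisfies $\|\one_H-q\|_1\le C\eta$. Since $2m\le C/(1-\rho)$, the proof is complete.
\end{proof}

\paragraph{Single squares.}
For the upper bound, we look for one polynomial that is close to $\one_H$ in both $L_1$ and $L_2$. Let $\mathcal L\coloneqq-\Delta+x\cdot\nabla$, which multiplies Hermite polynomials of degree $n$ by $n$. We use finite speed of propagation \cite[Theorem~5.4]{vNP16}: if $f\in L_2(\gamma)$ vanishes outside a set $S$, then $\cos(t\sqrt{\mathcal L})f$ vanishes almost everywhere on $\{x:\dist(x,S)>|t|\}$. Averaging these operators to obtain a localized smoothing is a technique of \cite{CGT82}, and it is used to produce low-degree polynomials in Gaussian space in \cite{PTF26}. The kernel below is a truncation of Ingham's product \cite{Ing34}.

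\begin{proof}[Proof of Theorem~\ref{thm:single}(a)]
As in the proof of Theorem~\ref{thm:main}, we may assume $\sqrt\pi\,\Gamma>\eps$. Let $\eta\coloneqq c\eps$ for a small $c$, and let $1-\rho\coloneqq\eta^2/\Gamma^2$. Then $\cut(H)\le\eta$ by \eqref{eq:ledoux}. Apply Lemma~\ref{lem:core} to $H$, and let $h\coloneqq\one_B$, so that $\|h-\one_H\|_1\le4\eta$. If $B$ or $B^c$ is empty, then the constant $p=h$ works. Assume that neither is empty.

Let $W_t\coloneqq\cos(t\sigma\sqrt{\mathcal L})$, and let $h_n$ be the degree-$n$ Hermite component of $h$. We have $\sigma^2\le2(1-\rho)$, $1-\rho^n\ge\frac12\min\{1,n(1-\rho)\}$, and $\cut(B)=\sum_n(1-\rho^n)\|h_n\|_2^2$. Hence
\begin{equation}\label{eq:wave2}
\|h-W_th\|_2^2\le\sum_n\min\{4,t^2\sigma^2n\}\,\|h_n\|_2^2\le8(1+t^2)\,\eta\,.
\end{equation}
Let $r\coloneqq\lfloor|t|\rfloor+1$. Since $W_t1=1$, finite speed of propagation for $h$ and for $1-h$ shows that $h-W_th$ vanishes almost everywhere outside $(U_r(B)\setminus B)\cup(U_r(B^c)\setminus B^c)$. By Lemma~\ref{lem:tubes}, this set has measure at most $\min\{1,2e^{5r}\eta\}$. With $J\coloneqq\lceil\log(1/\eta)\rceil$, Cauchy--Schwarz gives
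\begin{equation}\label{eq:wave1}
\|h-W_th\|_1\le C(1+|t|)\,e^{\min\{J,3|t|\}}\,\eta\,.
\end{equation}
Let $\kappa$ be the probability density on $\R$ proportional to $\sinc^4(t)\prod_{i=1}^J\sinc^2(9t/i)$, where $\sinc t=\sin(t)/t$. Since $\sum_ii^{-2}<\infty$, this product is at least $1/2$ on a neighborhood of $0$ that does not depend on $J$. So its integral is at least $c$. Every factor is at most $1$, and each factor with $i\le3|t|$ is at most $1/9$. Therefore
\[
\kappa(t)\le C(1+|t|)^{-4}\,e^{-\min\{J,3|t|\}}\,.
\]
The Fourier transform $\hat\kappa(\omega)=\int\kappa(t)\cos(\omega t)\,dt$ vanishes for $|\omega|>4+18\sum_{i\le J}1/i$. Thus
\[
p\coloneqq\int\kappa(t)\,W_th\,dt=\sum_n\hat\kappa(\sigma\sqrt n)\,h_n
\]
is a polynomial of degree at most $C\log^2(2J)/\sigma^2\le C\,\mathrm{D}(\Gamma,\eps)$. Minkowski's inequality with \eqref{eq:wave2} and \eqref{eq:wave1} gives $\|p-h\|_2\le C\sqrt\eta$ and $\|p-h\|_1\le C\eta$. Finally, $p^2-h=(p-h)^2+2h(p-h)$, so $\|p^2-\one_H\|_1\le C\eta\le\eps$.
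\end{proof}

The lower bound comes from a mismatch between two regimes: $|p^2-1|$ is linear in $p-1$ when $p$ is near $1$, and quadratic when $p$ is large. This puts a corner in the pointwise bound on $\log|p-1|$, and the corner forces the degree up.

\begin{proof}[Proof of Theorem~\ref{thm:single}(b)]
Let $\varphi$ be the standard normal density. Define $R$ by $\bar\Phi(R)=8\eps$, and let $H\coloneqq\{x:x_1\le R\}$. For small $\eps$, we have $R^2=\Theta(\log(1/\eps))$ and $\Gamma(H)=\varphi(R)=\Theta(R\eps)$. So we must show that $\deg(p)\ge cR^2\log^2R$. By Fubini's theorem, we can fix $x_2,\dots,x_d$ without increasing the error, and hence assume $d=1$. Since $R$ is large, it suffices to prove $\sqrt m\ge cR\log R$ for $m\coloneqq\max\{\deg(p),R^2\}$.

As $\gamma((R,R+1])>4\eps$, there is $x_0\in(R,R+1]$ with $|p(x_0)|\le1/2$. Also $\|p^2-1\|_1\le9\eps\le\varphi(R)$.

\emph{A pointwise bound.} For a polynomial $Q$ of degree at most $n$, with $n\ge1$, and a unit interval $I$, Markov's inequality $\max_I|Q'|\le2n^2\max_I|Q|$ implies $\max_I|Q|\le8n^2\int_I|Q|$. Every $x$ lies in a unit interval on which $\varphi\ge e^{-1/2}\varphi(x)$. Taking $Q=p^2-1$, we get
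\[
|p(x)^2-1|\le y(x)\coloneqq60\,m^2\,e^{(x^2-R^2)/2}\qquad\text{for all }x\in\R\,.
\]
The set $\{y<1\}$ is a possibly empty interval on which $p$ has no zero. Replacing $p$ by $-p$ if needed, we have $p>0$ there, and so $|p-1|\le y$ there. Elsewhere, $|p-1|\le1+\sqrt{1+y}\le3\sqrt y$. Thus $|p-1|\le3\min\{y,\sqrt y\}$ everywhere, which gives
\begin{equation}\label{eq:corner}
\log|p(x)-1|\le\log(180\,m^2)+\tfrac14(x^2-R^2)-\tfrac14(R^2-x^2)_+\,.
\end{equation}

\emph{Passing to the complex plane.} Let $a\coloneqq4\sqrt m\ge4R$, $\xi(\zeta)\coloneqq a\sin(\zeta/a)$, and $F(\zeta)\coloneqq p(\xi(\zeta))-1$. The function $F$ is entire and real on $\R$, and $e^{im\zeta/a}F(\zeta)$ is bounded in the upper half-plane. For $\zeta=s+iv$ with $v\ne0$, the Poisson inequality for bounded analytic functions therefore gives
\begin{equation}\label{eq:poisson}
\log|F(\zeta)|\le\frac{m|v|}{a}+\int_\R\log|F|\,d\omega_\zeta\,,
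\qquad\text{where}\qquad
d\omega_\zeta(t)\coloneqq\frac{|v|\,dt}{\pi|\zeta-t|^2}\,.
\end{equation}
Choose $s_1<s_0$ in $(0,\pi a/2)$ with $\xi(s_1)=R$ and $\xi(s_0)=x_0$. On $[0,s_0]$ we have $1/2\le\xi'\le1$. Hence $s_1\ge R$, $s_0-s_1\le2$, and $R^2-\xi(s_1-r)^2\ge Rr/2$ for $0\le r\le R$.

Now let $|\zeta-s_0|=1$ with $v\ne0$. Since $|\zeta-(s_1-r)|\le4r$ for $r\ge1$,
\[
\int(R^2-\xi^2)_+\,d\omega_\zeta\ge\int_1^R\frac{Rr}{2}\cdot\frac{|v|}{16\pi r^2}\,dr=\frac{|v|\,R\log R}{32\pi}\,.
\]
From $\xi(t)^2=\frac{a^2}{2}(1-\cos(2t/a))$, we also get
\[
\int\xi^2\,d\omega_\zeta=\frac{a^2}{2}\Big(1-e^{-2|v|/a}\cos\frac{2s}{a}\Big)\le\xi(s)^2+a|v|\le(R+2)^2+a\,.
\]
Substitute \eqref{eq:corner} and these two estimates into \eqref{eq:poisson}. Using $R\le\sqrt m$, we obtain
\[
\log|F(\zeta)|\le C\sqrt m-c\,|v|\,R\log R\,.
\]
The function $\log|F|$ is subharmonic, and $|F(s_0)|\ge1/2$. Averaging over the circle $|\zeta-s_0|=1$ therefore gives $-\log2\le C\sqrt m-cR\log R$. Hence $\sqrt m\ge cR\log R$, as required.
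\end{proof}

\section{Discussion and Related Work}

By Theorem~\ref{thm:main}, the known lower bounds for unconstrained $L_1$-approximation of GSA classes are attained, up to a constant, by polynomials with a sum-of-squares certificate of non-negativity. The closest earlier work is \cite{LMZ26}, which squares the approximant of \cite{PSW26}. That approximant, adapted from a construction on the Boolean cube \cite{FKV20}, applies noise at one scale and then truncates the Hermite expansion. Its logarithmic factor arises from making the truncation error as small as $\eps$. We also smooth, truncate and square, but we do so separately at each scale and measure each truncation error relative to the mass of its layer.

Theorem~\ref{thm:single} shows that, for a single square, the logarithm of \cite{LMZ26} can be replaced by $(\log\log(1/\eps))^2$ and by no function of $\eps$ of smaller order. The halfspace in the lower bound has GSA tending to zero with $\eps$. We do not know whether a single square still loses this factor when $\Gamma$ is a fixed constant.

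Sandwiching is a stronger pointwise requirement than non-negativity. On the real line, one-sided $L_1$-approximation with Gaussian weight is classical \cite{FN73}. In higher dimensions, \cite{KSV26} gives sandwiching bounds that depend on the intrinsic dimension of the concept. Our bounds do not depend on any dimension, but our polynomials need not dominate $\one_H$.

It is natural to ask whether Theorem~\ref{thm:ns} holds on the Boolean cube, or for strongly log-concave measures. Lemma~\ref{lem:root} may help with the latter, since it is a pointwise statement about the heat semigroup and involves no reference measure. One would still need substitutes for the high-order approximation bound in Lemma~\ref{lem:basic}(iii) and for the layer construction in Steps~3 and~4.

\end{document}
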